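# MIXED RELAXATION FOR QUASI-VARIATIONAL INEQUALITIES WITH RANDOMLY SHIFTED DATA : GEOMETRIC RATE, ADAPTIVE ORDER AND LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

**Introduction -**

MIELLOU's mixed algorithm treats a quasi-variational inequality in $\mathbb R^\beta$ by block relaxation with a delayed obstacle. His main result states that it converges to the maximal solution when the obstacle map is isotone and half-continuous on the right. It gives no rate. We determine the cost of the computation when the source term and the obstacle are shifted by a parameter $t\in[0,\sigma]$. Write

$$\Lambda=\frac{Y}{\sigma\delta},\qquad \kappa=\log\frac{2Y}{\varepsilon},$$

where $Y$ is the $\ell^1$ norm of the initial supersolution, $\varepsilon\in(0,Y]$ is the accuracy, and $\delta\in(0,1)$ is the proportion of shifts on which failure is allowed.

Paragraph I sets the problem and recalls earlier results.

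Paragraph II treats an arbitrary isotone obstacle map, possibly discontinuous, and an operator which is Lipschitz in its diagonal variables. For almost every shift, the mixed algorithm converges geometrically in the number of macro-iterations, even with unbounded and unordered delays. Outside a proportion $\delta$ of the shifts, $\lceil\beta+\Lambda\kappa\rceil$ macro-iterations give accuracy $\varepsilon$.

Paragraph III introduces an adaptive order for point relaxation. Under the same hypotheses, and if $\Lambda\ge\beta^2$, it needs $O(\Lambda(\beta+\kappa)\log^2 2\beta)$ scalar relaxations. MIELLOU's cyclic scheme can need a number of order $\Lambda\beta\kappa$.

Paragraph IV proves lower bounds for all randomized algorithms, on a normalized class of problems and for small $\varepsilon,\delta$. Counted in evaluations of the obstacle map, the first bound is optimal up to a constant. Counted in evaluations of its components, the second is optimal up to the factor $\log^2 2\beta$.

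## § I - BACKGROUND : definitions ; a family of shifted problems ; earlier results.

The space $\mathbb R^\beta$ is ordered by $K=\mathbb R_+^\beta$. We write $|\cdot|$ for the $\ell^1$ norm, $\|\cdot\|$ for the maximum norm, and $\mathbf 1=(1,\dots,1)$. The letter $C$ denotes absolute constants.

**Definition 1 -** A map $\mathcal A:\mathbb R^\beta\to\mathbb R^\beta$ is an *L-application* if $\mathcal A_l(v)$ is nonincreasing in $v_k$ for $k\ne l$, and if, for some numbers $\nu_l\ge0$, the map $\widetilde{\mathcal A}(v)=(\mathcal A_l(v)+\nu_lv_l)_l$ satisfies
$$\widetilde{\mathcal A}(u)\le\widetilde{\mathcal A}(v)\implies u\le v .$$
MIELLOU also requires $\widetilde{\mathcal A}$ to be onto, which we do not use.

**Definition 2 -** An isotone map $\Phi$ is *half-continuous on the right* if $x^n\downarrow x$ implies $\Phi(x^n)\downarrow\Phi(x)$.

We fix $f\in\mathbb R^\beta$, $b,c\in K$ and $\sigma\ge0$. For $0\le t\le\sigma$ put $f_t=f+tb$ and $\Phi_t=\Phi+tc$. The standing hypotheses are:

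(1.1) $\mathcal A$ is a continuous L-application, and $\Phi:K\to K$ is isotone.

(1.2) $\bar u\in K$ satisfies $\mathcal A(\bar u)\ge f_\sigma$. We put $Y=|\bar u|$.

The problem is:
$$\text{find } u\in[0,\Phi_t(u)] \text{ such that } (\mathcal A(u)-f_t,\,v-u)\ge0\quad\forall v\in[0,\Phi_t(u)].\tag{1.3}$$
Its *maximal solution* $u(t)$ is its greatest solution in $[0,\bar u]$. The case $\sigma=0$ is MIELLOU's problem.

**Earlier results -**

The outer iteration on the obstacle is due to BENSOUSSAN-GOURSAT-LIONS, and delays to CHAZAN-MIRANKER. Convergence of monotone asynchronous iterations was developed by BERTSEKAS, EL BAZ and MIELLOU-EL BAZ-SPITERI. Recently BALDAN-GURKE-KÖNIG-WITTBOLD obtained convergence of a damped chaotic iteration to an extremal fixed point, for monotone nonexpansive maps.

The geometric rates known to us rest on further structure. This is concavity in HANOUZET-JOLY and PIOTROWSKI-CAVALCANTE, and a contraction property in FEYZMAHDAVIAN-JOHANSSON.

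For a general isotone map, ETESSAMI-PAPADIMITRIOU-RUBINSTEIN-YANNAKAKIS show that an extremal fixed point requires $\Omega(n)$ evaluations on a chain of $n$ points. Thus a cost logarithmic in $1/\varepsilon$ cannot hold for all data. The faster algorithms surveyed by BATZIOU-FEARNLEY-HOLLENDER-SAVANI return some fixed point, which need not be the maximal one.

Measuring cost after a random perturbation is the smoothed analysis of SPIELMAN-TENG. LOFF-SKOMRA carry it out for value iteration in deterministic games. The use of monotone dependence on a parameter to obtain estimates for almost every value is in the spirit of STRUWE. Its quantitative form here is the following classical inequality.

**Lemma 1 (RIESZ) -** *Let $g$ be nondecreasing on $[v_0,v_1]$ and let $\lambda>0$. The set of $v$ such that $g(v')-g(v)>\lambda(v'-v)$ for some $v'\in(v,v_1]$ has measure at most $(g(v_1)-g(v_0))/\lambda$.*

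*Proof.* Require in addition $v'\ge v+1/k$. The resulting set is Borel. Any compact subset of it is covered, from left to right, by finitely many non-overlapping intervals $[v,v']$ of the stated kind. Sum the inequalities and let $k\to\infty$. ∎

## § II - THE MIXED ALGORITHM WITH ARBITRARY DELAYS -

**Subproblems associated with (1.3) -**

Split the components into $\alpha$ blocks. In this paragraph $j$ denotes a block and $l$ a scalar component.

For $l$ in block $j$, let $d_j\in(0,\infty]$ bound from above the difference quotients of $\mathcal A_l$ with respect to $v_l$ on the box $[0,\bar u\vee\Phi_\sigma(\bar u)]$. The parameters obey MIELLOU's conditions, assumed from now on:
$$0\le\omega_j\le1,\qquad \theta_j\ge\max_{l\text{ in block }j}\nu_l,\qquad \omega_j=1\ \text{ or }\ (1-\omega_j)d_j\le\theta_j.\tag{2.1}$$

Let $w[v]$ be $w$ with block $j$ replaced by $v$, and put
$$\mathcal B(z,w)=\mathcal A_j\big(w[\omega_jz+(1-\omega_j)w_j]\big)+\theta_j(z-w_j).$$
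For $w,w'\in[0,\bar u]$, block $j$ of $G_t(w,w')$ is the solution $z\in[0,\Phi_{t,j}(w')]$ of
$$(\mathcal B(z,w)-f_{t,j},\,v-z)\ge0\qquad\forall v\in[0,\Phi_{t,j}(w')].\tag{2.2}$$
We put $F_t(w)=G_t(w,w)$. The quantitative results use one more hypothesis:
$$\sigma>0,\qquad d_j<\infty,\qquad b_j\ge(\omega_jd_j+\theta_j)\mathbf 1\quad\text{for all }j,\qquad c\ge\mathbf 1.\tag{2.3}$$
If $\mathcal A$ is locally Lipschitz, $\sigma>0$, and all components of $b$ and $c$ are positive, then (2.3) only fixes the unit of $t$.

**Proposition 1 -** *The map $G_t$ is well defined, takes values in $[0,\bar u]$, and is isotone in $(t,w,w')$. The fixed points of $F_t$ are the solutions of (1.3) in $[0,\bar u]$. Under (2.3),*
$$F_t(w)\le\big(F_{t+h}(w)-h\mathbf 1\big)^+\qquad(0\le t\le t+h\le\sigma).\tag{2.4}$$

*Proof.* A solution of (2.2) exists by Brouwer's theorem. Write $\psi=\Phi_{t,j}(w')$.

- Call $z\in[0,\psi]$ a subsolution if $\mathcal B_l(z,w)\le f_{t,l}$ whenever $z_l>0$.
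- Call $\tilde z\ge0$ a supersolution if $\mathcal B_l(\tilde z,w)\ge f_{t,l}$ whenever $\tilde z_l<\psi_l$.

A solution is both. We claim that $z\le\tilde z$ always holds.

Put $S=\{l:z_l>\tilde z_l\}$ and $z'=z\vee\tilde z$. For $l\in S$,
$$\mathcal B_l(z',w)\le\mathcal B_l(z,w)\le f_{t,l}\le\mathcal B_l(\tilde z,w).$$
If $\omega_j=0$, then $\theta_j>0$, so $S$ is empty. Otherwise let $v'\ge\tilde v$ be the arguments of $\mathcal A_j$ corresponding to $z'$ and $\tilde z$. Since $\theta_j/\omega_j\ge\nu_l$, we get $\widetilde{\mathcal A}_l(v')\le\widetilde{\mathcal A}_l(\tilde v)$ for $l\in S$. The same holds for every other component, because there $v'_l=\tilde v_l$. Hence $v'\le\tilde v$ and $S$ is empty. This proves the claim, and with it uniqueness.

By (2.1), $\mathcal B$ is antitone in $w$. A solution therefore remains a subsolution when $t,w,w'$ increase, so $G$ is isotone. Since $\mathcal B(w_j,w)=\mathcal A_j(w)$, hypothesis (1.2) gives $F_t(\bar u)\le\bar u$. The same identity gives the assertion on fixed points.

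Finally let $z$ solve (2.2), and add $h$ to each of its positive components. Each $\mathcal B_l$ increases by at most $(\omega_jd_j+\theta_j)h$. By (2.3) the new vector is a subsolution for the parameter $t+h$. This gives (2.4). ∎

By TARSKI's theorem, $u(t)$ exists and is the greatest $x\in[0,\bar u]$ with $x\le F_t(x)$. In particular it is isotone in $t$. Put
$$m(t)=|u(t)|\ \ (0\le t\le\sigma),\qquad m(t)=Y\ \ (t>\sigma),\qquad M(t)=\sup_{h>0}\frac{m(t+h)-m(t)}h .$$
Lemma 1 gives
$$\operatorname{meas}\{t\in[0,\sigma]:M(t)>\lambda\}\le Y/\lambda.\tag{2.5}$$

**The algorithm -**

At step $p=0,1,\dots$ a set $I(p)$ of blocks is relaxed:
$$u_j^{p+1}=G_{t,j}(w,w')\quad(j\in I(p)),\qquad u_j^{p+1}=u_j^p\quad(j\notin I(p)).\tag{2.6}$$
Each component of $w$ and of $w'$ is read from an iterate of index at most $p$. That index may depend on $j$ and on the component. We require only that each block be relaxed infinitely often and that the least index read at step $p$ tend to infinity.

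*Macro-iterations* are defined from $p_0=0$. Let $q_n\ge p_n$ be the first step from which all indices read are at least $p_n$. Let $p_{n+1}$ be the least integer such that every block is relaxed in $[q_n,p_{n+1})$.

MIELLOU's *cyclic scheme* relaxes the blocks in turn with $w=u^p$, and refreshes $w'$ every $r$ sweeps. For it, $p_n\le nr\alpha$, and the first $nr\alpha$ steps use $n$ evaluations of $\Phi$.

**Proposition 2 -** *Let $(u^p)$ satisfy (2.6), with $u(t)\le u^0\le\bar u$.*

*a) If $\Phi$ is half-continuous on the right, then $u^p\to u(t)$ for every $t$.*

*b) Under (2.3), with no continuity of $\Phi$, the same holds for all $t$ outside a countable set. This set does not depend on $u^0$, the order or the delays.*

*c) Under (2.3), if $\lambda>0$ and $M(t)\le\lambda$, then*
$$|u^p-u(t)|\le Y\exp\big(-(n-\beta)/\lambda\big)\qquad(p\ge p_n).$$
*Thus the convergence is geometric in $n$ for almost every $t$. Outside a set of shifts of measure at most $\delta\sigma$, the error is at most $\varepsilon$ after $\lceil\beta+\Lambda\log(Y/\varepsilon)\rceil$ macro-iterations, for all $\varepsilon$ simultaneously.*

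Part a) is MIELLOU's convergence statement, with the weaker conditions on delays familiar from BERTSEKAS. Parts b) and c) rest on the following lemma.

**Lemma 2 -** *Assume (2.3). If $x'=F_t(x)\le x$, and $x$ and $x'$ have the same zero components, then $|x|\le m(t+\|x-x'\|)$.*

*Proof.* Put $h=\|x-x'\|$. We may suppose $t+h\le\sigma$. If $x_l>0$, then $x'_l>0$, and (2.4) gives $F_{t+h,l}(x)\ge x'_l+h\ge x_l$. Hence $x\le F_{t+h}(x)$, and so $x\le u(t+h)$. ∎

*Proof of Proposition 2.* The sequence $x^n=F_t^n(\bar u)$ decreases to some $x\ge u(t)$. By isotonicity and induction on $n$,
$$u(t)\le u^p\le x^n\qquad(p\ge p_n).$$
It suffices to estimate $E_n=|x^n|-m(t)$.

a) Passing to the limit gives $x\le\Phi_t(x)$, and $\mathcal A_l(x)\le f_{t,l}$ whenever $x_l>0$. Each block of $x$ is thus a subsolution of (2.2) for $w=w'=x$. So $x\le F_t(x)$ and $x=u(t)$.

b) A component which has become zero stays zero. Lemma 2 therefore gives, for all but at most $\beta$ values of $n$,
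$$E_n\le m(t+\|x^n-x^{n+1}\|)-m(t).$$
Hence $E_n\to0$ at each point of right continuity of the monotone function $m$.

c) For the same values of $n$, we have $E_n\le\lambda|x^n-x^{n+1}|=\lambda(E_n-E_{n+1})$. Thus $E_{n+1}\le e^{-1/\lambda}E_n$. The last two assertions follow from (2.5). ∎

## § III - AN ADAPTIVE ORDER OF RELAXATION -

We now take point relaxation, $\alpha=\beta$. A sweep costs $\beta$ relaxations even when few components are moving. We shall relax each component at a frequency which follows its recent decrease. Adapting frequencies to observed progress is an idea used in coordinate descent by GLASMACHERS-DOGAN.

Let $N=2^J$ satisfy $8\beta^2\le N<16\beta^2$, and put $B=\lceil\beta/J^2\rceil\le\beta$. Set $u^p=\bar u$ for $p\le0$. Each component $l$ has a counter, initially zero. At step $p\ge0$, add to it
$$\rho_l(p)=\frac1B+400J\sum_{i=0}^{J}\frac{u_l^{p-2^i}-u_l^p}{|u^{p-2^i}-u^p|},\qquad\text{with }0/0=0.\tag{3.1}$$
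Let $I(p)$ be the set of components whose counter is now at least $1$. Relax these by (2.6) with $w=w'=u^p$, and reset their counters to zero. This rule does not use $\sigma$, $\delta$ or $\varepsilon$.

By induction, $u(t)\le F_t(u^p)\le u^{p+1}\le u^p$. So all terms of (3.1) are nonnegative, and each component is relaxed at least once in any $B$ consecutive steps. Moreover $\sum_l\rho_l(p)\le CJ^2$, so the first $T$ steps contain at most $CJ^2T$ scalar relaxations.

**Proposition 3 -** *Assume (2.3), $\alpha=\beta$ and $\Lambda\ge\beta^2$, and fix $\varepsilon\in(0,Y]$. Outside a set of shifts of measure at most $\delta\sigma$, the rule (3.1) reaches $|u^p-u(t)|\le\varepsilon$ within*
$$C\,\Lambda\,(\beta+\kappa)\,\log^2 2\beta$$
*scalar relaxations. Each of them evaluates one component of $\Phi$.*

The proof compares the iterates with one path of supersolutions, common to all shifts. Similar paths appear in the small-gain theory of DASHKOVSKIY-RÜFFER-WIRTH. The rule keeps pace with this path except where a component of the path accelerates abruptly. At any given place, that can happen on only a few scales.

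**Lemma 3 -** *Assume (2.3) and let $\eta>0$. There is an isotone polygonal path $\gamma:[0,Y]\to[0,\bar u]$, with $|\gamma(y)|=y$, such that*
$$F_t(\gamma(y))\le(\gamma(y)-h\mathbf 1)^+\quad\text{whenever } 0\le t\le\sigma,\ \ h\ge2\eta,\ \ m(t+2h)<y.$$

*Proof.* Put $x^0=\bar u$. As long as $|x^k|>m(\eta)$, let $s_k$ be the largest multiple $s\ge0$ of $\eta$ with $m(s+\eta)<|x^k|$. Then $s_k<\sigma$, and we put $x^{k+1}=F_{s_k}(x^k)$. By induction, $x^k$ and $s_k$ are nonincreasing.

The process stops. Otherwise $s_k$ would eventually equal some $s$, and Lemma 2 would give $|x^k|\le m(s+\eta)$ for large $k$, a contradiction. Let $\gamma$ be the polygon through the points $x^k$ and $0$.

Given $t,h,y$ as stated, we have $y>m(\eta)$. So $x^{k+1}\le\gamma(y)\le x^k$ for some $k$, and $F_{s_k}(\gamma(y))\le\gamma(y)$. A multiple $s$ of $\eta$ in $[t+h,t+h+\eta]$ satisfies $m(s+\eta)\le m(t+2h)<|x^k|$. Hence $s_k\ge t+h$, and (2.4) applies. ∎

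*Proof of Proposition 3.* Put $\lambda=16\Lambda>N$, and take $\gamma$ from Lemma 3 with $\eta=\varepsilon/(8\lambda)$. For $0\le v\le\bar u_l$ let
$$g_l(v)=\min\{y:\gamma_l(y)\ge v\}.$$
Then $\gamma_l(g_l(v))=v$, and $g_l(v')-g_l(v)\ge v'-v$ for $v'\ge v$.

Fix $t$ with $M(t)\le\lambda$, and $T$ with $|u^T-u(t)|>\varepsilon$. We shall bound $T$. For $p\le T$ put
$$y_p=\max_l g_l(u_l^p),\qquad z_p=y_p-m(t),\qquad E_p=|u^p-u(t)|.$$
Then $u^p\le\gamma(y_p)$ and $\varepsilon<E_p\le z_p\le Y$. Let $h_p\in2^{\mathbb Z}$ be defined by
$$m(t+2h_p)<y_p\le m(t+4h_p).\tag{3.2}$$
It exists because $M(t)\le\lambda$, and $h_p\ge z_p/(4\lambda)>2\eta$. These four sequences are nonincreasing.

**Step 1 : a chain of links.** Put $\tau_0=T$. While $\tau_a\ge B$, choose a component $l_a$ attaining the maximum in $y_{\tau_a}$, and put $v_a=u_{l_a}^{\tau_a}>0$. Let $\tau_{a+1}$ be the last step before $\tau_a$ at which $l_a$ was relaxed.

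The *link* $a$ has *duration* $\tau_a-\tau_{a+1}\le B$. The durations add up to more than $T-B$. Put
$$k_a=h_{\tau_{a+1}},\qquad \Delta_a=y_{\tau_{a+1}}-y_{\tau_a},\qquad \mu_a=\Delta_a/k_a.$$
With $l=l_a$, Lemma 3 gives $v_a=F_{t,l}(u^{\tau_{a+1}})\le\gamma_l(y_{\tau_{a+1}})-k_a$. Hence
$$g_l(v_a)=y_{\tau_a},\qquad g_l(v_a+k_a)\le y_{\tau_{a+1}},\qquad\mu_a\ge1.\tag{3.3}$$
Moreover
$$\sum_a\mu_a\le4\lambda\sum_a\frac{z_{\tau_{a+1}}-z_{\tau_a}}{z_{\tau_{a+1}}}\le4\lambda\log\frac{z_0}{z_T}\le4\lambda\kappa.\tag{3.4}$$
In particular there are at most $4\lambda\kappa$ links.

Let $a'$ be the least link index greater than $a$ with $l_{a'}=l_a$, if there is one. Put
$$H_a=\tau_a-\tau_{a'},\qquad W_a=y_{\tau_{a'}}-y_{\tau_a},\qquad D_a=v_{a'}-v_a.$$
Since $v_{a'}=\gamma_l(y_{\tau_{a'}})$, we have $k_a\le D_a\le W_a$. Also $\Delta_a\le W_a$. For a fixed component, the intervals $[\tau_{a'},\tau_a]$ do not overlap, and neither do the intervals $[v_a,v_{a'}]$.

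**Step 2 : links set aside.** We discard four kinds of links.

- Those for which $a'$ does not exist. There are at most $\beta$.
- Those with $H_a>N$. There are at most $\beta T/N$.
- Those with $W_a>Nk_a$. For these, $\log(z_{\tau_{a'}}/z_{\tau_a})\ge\log(1+N/(4\lambda))\ge N/(8\lambda)$. So there are at most $8\beta\lambda\kappa/N$.
- Those with $h_{\tau_a}\ne k_a$. Their values $k_a$ are distinct powers of $2$ in $(\varepsilon/(4\lambda),Y]$. So there are at most $C(\kappa+\log\lambda)$.

Each link lasts at most $\beta$ steps, and $8\beta^2\le N\le\lambda$. The discarded links thus have total duration at most $T/8+C\lambda\kappa$.

A remaining link is called *steady* if $W_a/D_a\le9\mu_a$, and *abrupt* otherwise.

**Step 3 : steady links.** Put $V_p=\log(z_p+E_p)$. This sequence is nonincreasing, with total decrease at most $\kappa$. Call $p\le T$ *fast* if $V_{p-H}-V_p>H/\lambda$ for some integer $H\ge1$. Covering the fast steps from right to left by disjoint intervals $(p-H,p]$ shows that there are at most $\lambda\kappa$ of them.

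If $p$ is not fast and $H\le N$, then
$$|u^{p-H}-u^p|=E_{p-H}-E_p\le2z_p(e^{H/\lambda}-1)\le4Hz_p/\lambda.\tag{3.5}$$

Let $a$ be steady. Let $n_a$ be the number of steps $p$ with $\tau_{a+1}<p<\tau_a$ which are not fast. Take the power of two $H\in[H_a,2H_a)$, which is at most $N$. At each of these steps $p-H\le\tau_{a'}$, so
$$u_{l_a}^{p-H}-u_{l_a}^p\ge D_a,\qquad |u^{p-H}-u^p|\le32H_ak_a,$$
the second inequality by (3.5). The counter of $l_a$ stays below $1$ during these steps. By (3.1) and steadiness,
$$n_a\le\frac{32H_ak_a}{400JD_a}\le\frac{0.72}{J}\,\mu_a\xi_a,\qquad\text{where }\ \xi_a=\frac{H_ak_a}{W_a}.\tag{3.6}$$

Next, for every $\xi>0$,
$$\sum_{a\text{ steady},\ \xi_a>\xi}\mu_a\le T/\xi.\tag{3.7}$$
Indeed $k_i$ is nondecreasing in $i$, so $\sum_{a\le i<a'}\mu_i\le W_a/k_a=H_a/\xi_a$. Select the least index $a$ in the sum (3.7), remove the indices in $[a,a')$, and repeat. The selected time intervals do not overlap, so their lengths $H_a$ add up to at most $T$. This proves (3.7).

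We also have $n_a\le\beta\mu_a$. Combining this with (3.4), (3.6) and (3.7),
$$\sum_{a\text{ steady}} n_a\le\sum_{a\text{ steady}}\mu_a\min\Big(\beta,\frac{0.72\,\xi_a}{J}\Big)\le4\lambda\kappa+\frac{0.72\,T}{J}\int_1^\beta\frac{ds}s\le4\lambda\kappa+\frac T4,$$
because $J\ge2\log_2\beta\ge2.88\log\beta$. Adding the fast steps and one step per link, the steady links have total duration at most $T/4+9\lambda\kappa$.

**Step 4 : abrupt links.** For $0\le v<\bar u_l$ and $s>0$ put
$$\zeta_l(v,s)=\sup_{v<v'\le\min(v+s,\bar u_l)}\frac{g_l(v')-g_l(v)}{v'-v}.$$
This is at least $1$, nondecreasing in $s$, and Borel in $v$. For $h\in2^{\mathbb Z}$ let
$$Z_{l,h}=\{v:\ \zeta_l(v,h/2)\le4N,\ \ \zeta_l(v,Nh)\ge2\zeta_l(v,h/2)\}.$$
These sets do not depend on $t$.

Fix $l$ and $v$. Consider the $h$ with $v\in Z_{l,h}$ whose exponents lie in one residue class modulo $J+1$. From one such $h$ to the next, $\zeta_l(v,h/2)$ at least doubles, while staying in $[1,2^{J+2}]$. So $v$ belongs to at most $(J+1)(J+3)\le3J^2$ of the sets $Z_{l,h}$. Therefore
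$$\sum_{l,h}\operatorname{meas}Z_{l,h}\le3J^2Y.\tag{3.8}$$

Let $a$ be abrupt, and write $l=l_a$ and $h=k_a=h_{\tau_a}$. Apply Lemma 1 to $g_l$ on $[v_a,v_a+h]$. By (3.3), the points $v\in[v_a,v_a+h/2]$ with $\zeta_l(v,h/2)\le4\mu_a$ form a set of measure at least $h/4$. For such a point, taking $v'=v_{a'}$ gives
$$\zeta_l(v,Nh)\ge\frac{W_a-\Delta_a}{D_a}\ge8\mu_a.$$
Since $\mu_a\le N$, it follows that $v\in Z_{l,h}$. By (3.2) and (3.3), we also have $m(t+2h)<g_l(v)\le m(t+4h)$.

Different links with the same component give disjoint sets of points $v$. So the number of abrupt links is at most
$$\Psi(t)=\sum_{l,h}\frac4h\operatorname{meas}\{v\in Z_{l,h}:\ m(t+2h)<g_l(v)\le m(t+4h)\}.$$
For fixed $l,h,v$, the shifts $t$ satisfying this double inequality form a set of diameter at most $2h$, because $m$ is monotone. By Fubini's theorem and (3.8),
$$\int_0^\sigma\Psi(t)\,dt\le24J^2Y.$$

**Conclusion.** By this estimate and (2.5), outside a set of measure at most $\delta\sigma/2+\delta\sigma/16$ we have both $\Psi(t)\le48J^2\Lambda$ and $M(t)\le\lambda$. For these shifts,
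$$T\le B+\frac{3T}8+C\lambda\kappa+48BJ^2\Lambda.$$
As $BJ^2\le\beta+J^2\le C\beta$, we obtain $T\le C\Lambda(\beta+\kappa)$. The first $T+1$ steps contain at most $CJ^2(T+1)$ relaxations, which proves the proposition. ∎

## § IV - LOWER BOUNDS FOR ALL ALGORITHMS -

Let $\mathcal C$ be the class of problems with $\mathcal A$ the identity, $f=b=c=\mathbf 1$, $\bar u=2\cdot\mathbf 1$, and $\Phi:K\to[0,1]^\beta$ isotone and half-continuous on the right. We fix $0<\sigma\le1$.

MIELLOU's hypotheses and (2.3) hold with $\omega_j=d_j=1$ and $\theta_j=0$. Problem (1.3) reads $u=\Phi(u)+t\mathbf 1$, and
$$\Lambda=\frac{2\beta}{\sigma\delta},\qquad\kappa=\log\frac{4\beta}\varepsilon.$$

An algorithm knows all the data except $\Phi$. In particular it knows $t$. It may use random choices, and it may query $\Phi$ adaptively at any points of $K$.

**Proposition 4 -** *Let $\delta\le1/128$ and $\varepsilon\le1/64$. Suppose that an algorithm makes at most $Q$ queries and, for each problem of $\mathcal C$, returns $\hat u$ with $\|\hat u-u(t)\|\le\varepsilon$ with probability at least $1-\delta$. The probability is over its random choices and over $t$ uniform in $[0,\sigma]$.*

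*a) If a query returns the vector $\Phi(x)$, then $Q\ge\Lambda\kappa/C$.*

*b) If a query returns one component $\Phi_l(x)$, then $Q\ge\Lambda(\beta+\kappa)/C$.*

We use YAO's averaging argument. Part a) hides fixed points, as ETESSAMI-PAPADIMITRIOU-RUBINSTEIN-YANNAKAKIS do, but on all scales at once so that they survive the shift. Part b) uses a hidden chain, a device familiar from NEMIROVSKI.

*Proof.* Auxiliary notation is local to this proof. Put $\eta=32\sigma\delta\le\sigma/4$ and condition on $t\in[0,\eta)$. The conditional probability of failure is at most $1/32$. This remains true when $\Phi$ is drawn at random, independently of $t$.

**a)** Let $P$ be the largest power of two not exceeding $\beta$. Put $R=P/\eta$, so that $R\ge4$ and $R\ge\Lambda/128$. For $y\in[0,P]$ define $\Gamma(y)\in[0,1]^\beta$ by $\Gamma_l(y)=\min(1,(y-l+1)^+)$.

Given a lower semicontinuous $\varphi:[0,P]\to\mathbb R_+$ with $\varphi(0)=0$, put
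$$\chi(x)=\max\{y:\ l-1\le y\le l\ \text{ and }\ x_l\ge y-l+1+\varphi(y)\ \text{ for some } 1\le l\le P\}.$$
The condition is closed in $(x,y)$, so $\chi$ is well defined and upper semicontinuous. It is also isotone. Thus $\Phi=\Gamma\circ\chi$ defines a problem of $\mathcal C$.

Every solution has the form $\Gamma(y)+t\mathbf 1$ with $\varphi(y)\le t$. Conversely, every such vector $x$ satisfies $x\le\Phi(x)+t\mathbf 1$. Therefore
$$u(t)=\Gamma(y^*)+t\mathbf 1,\qquad y^*=\max\{y:\varphi(y)\le t\}.$$

Let $n=\lceil\log_2(P/(16\varepsilon))\rceil$, so that $n\ge2$ and $n\ge\kappa/4$. Consider the half-open dyadic intervals $I\subset[0,P)$ of lengths $P2^{-k}$, $0\le k<n$. All these lengths exceed $16\varepsilon$. Independently for each $I$, choose $y_I$ uniformly in its last quarter, and *mark* $I$ with probability $1/n$.

Put $\varphi(y)=y/R$, except that $\varphi(y_I)=(\min I)/R$ for marked $I$. The point $\tau=Rt$ is uniform in $[0,P)$. Then $y^*$ is the maximum of $\tau$ and of the points $y_I$ of the marked intervals containing $\tau$.

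Fix $t$, the random choices of the algorithm, and the data of all intervals not containing $\tau$. Of the $n$ intervals containing $\tau$, call *good* those which contain it in their left half. Their right halves are pairwise disjoint. Their number $n'$ has mean $n/2$ over $t$.

In the *reference* instance none of these $n$ intervals is marked. It occurs with probability at least $1/4$. Let $\chi_0$ be its function $\chi$, and let $x^1,\dots,x^Q$ be the queries made on it.

For a good interval $I$ of length $r$, the event that it alone among the $n$ is marked has probability at least $1/(en)$. On this event, with $y=y_I$, the maximal solution moves by
$$\|\Gamma(y)-\Gamma(\tau)\|\ge\min(1,(y-\tau)/2)>2\varepsilon.$$

Put $d=r/R\le\min(r,1)/4$. The interval $[y-d,y]$ lies in the right half of $I$. With probability at least $1/2$ it lies in a single unit interval $[l-1,l]$. Indeed this is certain for $r\le2$, and has probability $1-d$ for $r\ge4$.

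In that case the answer to a query $x$ can change only if $\chi_0(x)<y$ and
$$x_l\ge y-l+1+\frac{\min I}{R}\ge(y-d)-l+1+\frac{y-d}R.$$
These conditions force $\chi_0(x)\in[y-d,y)$. For a given $x^i$ this has probability at most $d/(r/4)=4/R$. It is possible for at most one good interval, since the right halves are disjoint.

Summed over the good intervals, the probabilities that no answer changes are therefore at least $n'/2-4Q/R$. If the output is correct on the reference instance, it is wrong whenever no answer changes. The conditional probability of failure is then at least
$$\frac{n'/2-4Q/R}{en}.$$
If the output is wrong on the reference instance, that probability is at least $1/4$, which is larger. Averaging gives $(1/4-4Q/(Rn))/e\le1/32$. Hence $Q\ge Rn/32\ge\Lambda\kappa/C$.

**b)** In view of a), it suffices to prove $Q\ge\beta\Lambda/C$ for $\beta\ge20$. Put $\mu=\lfloor\beta/2\rfloor$ and $n=\lfloor1/\eta\rfloor$. Choose independent uniform permutations $\pi_1,\dots,\pi_n$ of the components.

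For $k\in\{0,\dots,n\}^\beta$, let $j=\max_lk_l$ be its *level*, and let $S=\{l:k_l<j\}$. Put $\Xi(0)=0$. For $j\ge1$, say that $(S,l)$ *hits* $i$ if
$$i\le\mu,\qquad l=\pi_j(i),\qquad \pi_j(1),\dots,\pi_j(i-1)\in S.$$
Put $\Xi_l(k)=j-1$ if $\#S\ge\mu$ or if $(S,l)$ hits some $i$. Otherwise put $\Xi_l(k)=j$. This is the *open* map. The map *blocked at level $j$* is the same, except that hits of $i=\mu$ at that level are ignored.

These maps are isotone. Within one level, increasing $k$ shrinks $S$. Between levels, isotonicity follows from $j-1\le\Xi_l\le j$. So
$$\Phi(x)=\eta\,\Xi\big(\lfloor x/\eta\rfloor\wedge n\mathbf 1\big)$$
defines a problem of $\mathcal C$. For $t<\eta$ its solutions are the vectors $\eta k+t\mathbf 1$ with $\Xi(k)=k$.

The open map has only the fixed point $0$. Indeed, if $\#S\ge\mu$ it lowers the level, and otherwise it lowers the first component $\pi_j(i)$ outside $S$. The map blocked at level $j$ fixes the vector equal to $j-1$ on $\pi_j(1),\dots,\pi_j(\mu-1)$ and to $j$ elsewhere. For $j\ge n/2$, the two maximal solutions thus differ by at least $1/4>2\varepsilon$.

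Fix $j$, $t$, the random choices and the other permutations, and run the algorithm on the open map. Only queries of level $j$ with $\#S<\mu$ depend on $\pi_j$. To distinguish the two maps, one of them must hit $\mu$. We bound the probability that this occurs among the first $q=\lfloor\mu\beta/64\rfloor$ of them.

Call such a query a *record* if it hits an index larger than all those hit before. Prescribe the ranks of the records and the indices $i_1<\dots<i_r=\mu$ which they hit, and put $i_0=0$. Under this prescription, the values $\pi_j(1),\dots,\pi_j(i_{s-1})$ determine all answers before the $s$-th record. Hence they determine that query.

Since $\#S<\beta/2$, this query hits $i_s$ with conditional probability at most $2^{-(i_s-i_{s-1}-1)}\cdot2/\beta$. Summing over all prescriptions, the probability of hitting $\mu$ is at most
$$2^{-\mu}\sum_r\binom qr\binom\mu r\Big(\frac4\beta\Big)^r\le\Big(\frac34\Big)^\mu\Big(1+\frac8\beta\Big)^q\le\Big(\frac34e^{1/8}\Big)^\mu<\frac14 .$$

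Now take $j$ uniform among the integers of $[n/2,n]$, and suppose $Q\le n\mu\beta/512$. On the open map, level $j$ receives more than $q$ queries with probability at most $1/4$. So the open and blocked maps give the same output with probability at least $1/2$.

On their equal mixture the algorithm then fails with probability at least $1/4$, a contradiction. Hence $Q>n\mu\beta/512\ge\beta\Lambda/C$. ∎

**Remarks -**

- On $\mathcal C$, in the range of Proposition 4, the least number of evaluations of $\Phi$ is of exact order $\Lambda\kappa$. The cyclic scheme attains it.

- The cyclic scheme evaluates all components of $\Phi$ at each refresh, so its cost in components is of order $\Lambda\beta\kappa$. For $\Lambda\ge\beta^2$, the rule (3.1) divides this by a factor of order $\min(\beta,\kappa)/\log^22\beta$. We do not count the arithmetic spent on the counters. We do not know whether the factor $\log^22\beta$ or the condition $\Lambda\ge\beta^2$ can be removed.

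- Exceptional shifts do occur. Take $\beta=1$, $t=0$, $u^0=2$, and the data of $\mathcal C$ other than $\Phi$. For $\Phi(x)=x/(1+x)$ the iterates are $2/(2p+1)$. If $\Phi(x)=0$ for $x\le1/2$ and $\Phi(x)=\min(1,(2x+1)/4)$ otherwise, they tend to $1/2$, whereas $u(0)=0$.

- The condition $d_j<\infty$ cannot simply be dropped. Take $\beta=2$, $\psi(s)=\operatorname{sign}(s)\sqrt{|s|}$ and
$$\mathcal A(v)=\big(v_1+\psi(v_1-v_2),\ v_2+\psi(v_2-v_1)\big).$$
Let $f=b=c=\mathbf 1$, $\sigma=1/2$ and $\Phi\equiv u^0=\bar u=2\cdot\mathbf 1$. Successive GAUSS-SEIDEL errors satisfy $E_p=E_{p+1}+E_{p+1}^2$. They decay like $1/p$ for every shift.
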